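# The limits of the Major Order Theorems for the 2-wise and 3-wise Kemeny problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Major Order Theorems certify that an alternative $x$ precedes an alternative $y$ in all consensus rankings, using the margins of the contests in which $x$ or $y$ takes part. We study how far such theorems can be improved. For Kemeny's rule, we find the strongest criterion that uses only these margins, and we evaluate it in time polynomial in the numbers of alternatives and votes. Whenever it fails, we construct an election with the same margins at $x$ and $y$ in which some median ranks $y$ before $x$. On an explicit family of elections, two rounds of this criterion determine all medians, while Iterated MOT and its successor $\alpha$MOT solve no pair.

For the 3-wise rule we prove lower bounds. Consider any sound criterion for $n$ alternatives given, as the 3-wise Major Order Theorem is, by $2^{o(n)}$ homogeneous rational linear inequalities in the margins and auxiliary variables. It solves no pair in some election where, for a proportion $1-o(1)$ of the pairs, the margins at the pair force its order. Unless P = NP, the same happens for infinitely many $n$ to every sound polynomial-time algorithm.

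## 1. Introduction

An *election* consists of a set $C$ of $n$ alternatives and a list $V$ of $m$ votes, each a strict ranking of $C$. We write $x>y$ when $x$ precedes $y$. A *$k$-wise median* is a ranking that disagrees as rarely as possible with the votes on the winners of sets of at most $k$ alternatives. The case $k=2$ is Kemeny's rule, and the general rule is due to Gilbert, Portoleau and Spanjaard [6]. Call an ordered pair $(x,y)$ *valid* if $x>y$ in every median. Valid pairs shrink the search space, but recognizing them is intractable already for $k=2$ (see [10]). One therefore looks for *sound* criteria, which accept, or *solve*, only valid pairs.

Milosz and Hamel [12] gave such a criterion for Kemeny's rule, the Major Order Theorem (MOT). Phung and Hamel [13] proved a 3-wise version, 3MOT, and strengthened the iterated form of MOT. They later optimized the 2-wise argument to obtain $\alpha$MOT [14]. All these proofs compare a ranking $L>y>Z>x>R$ with the two rankings in which $x$ and $y$ meet at one end of $Z$. In work on crossing minimization, Groot Koerkamp and de Vries [7] exploit the same two pairwise comparisons exactly, through a knapsack search for a "blocking set" $Z$.

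Before iteration, each of these criteria reads only the margins of the sets that contain $x$ or $y$. We say that $(x,y)$ is *locally forced* if it is valid in every election sharing these margins. The locally forced pairs are exactly what the best theorem based on this information would solve.

Our first result, Optimal MOT (Theorem 5), characterizes the locally forced pairs for Kemeny's rule and finds them in polynomial time. The two classical comparisons are not enough. It suffices to also allow $x$ to move to the very top and $y$ to the very bottom, and no further comparison helps. The gain can be large. In Example 13, the earlier criteria solve nothing however often they are iterated, while two rounds of Optimal MOT find all medians. On large uniform elections with many votes, one round of Optimal MOT solves a positive proportion of the pairs, against a vanishing proportion for the earlier criteria (Proposition 11). The optimality concerns a single round: making the best use of previously solved pairs is coNP-hard (Theorem 14).

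Our second main result is that 3MOT admits no such completion, even approximately. It is a *polyhedral criterion*, meaning that it can be written with linear inequalities and auxiliary variables. We prove unconditionally that every sound polyhedral criterion of polynomial size solves no pair in some election where all but $O(\log^2 n)$ pairs are locally forced. Even with size $2^{o(n)}$, it solves no pair in some election where almost all pairs are locally forced (Theorem 16). Assuming P ≠ NP, a similar statement holds for all polynomial-time algorithms (Theorem 17). Both bounds apply even to methods that read all the margins.

**Table 1.** Criteria based on the margins at a pair.

| | Kemeny rule | 3-wise Kemeny rule |
|---|---|---|
| Earlier criteria | MOT [12], $\alpha$MOT [14], blocking sets [7] | 3MOT [13] |
| Recognizing a locally forced pair | Polynomial (Theorem 5) | coNP-complete (Theorem 17) |
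| Locally forced pairs that can be guaranteed in polynomial time | All | None, unless P = NP |

## 2. Preliminaries

### 2.1 The $k$-wise Kemeny rule and its margins

Throughout, $k\in\{2,3\}$. Let $\mathrm{top}_S(\pi)$ be the first element of $S\subseteq C$ in a ranking $\pi$, and let $n_S(u)$ count the votes in which $u$ is first in $S$. The $k$-wise medians minimize
$$d^k(\pi,V)=\sum_{2\le |S|\le k}\bigl(m-n_S(\mathrm{top}_S(\pi))\bigr).$$
The *margins on $S$* are the differences $n_S(u)-n_S(v)$. They determine the term of $S$ up to a constant independent of $\pi$. As in [13], such a margin is written $\delta_{uv}$ if $S=\{u,v\}$, and $Q_{u,v,t}$ if $S=\{u,v,t\}$.

Once a pair $(x,y)$ is fixed, we put $C'=C\setminus\{x,y\}$ and $\delta=\delta_{xy}$. For $Z\subseteq C'$, let
$$a(Z)=\sum_{z\in Z}\delta_{yz},\qquad b(Z)=\sum_{z\in Z}\delta_{zx},$$
and write $a(z),b(z)$ for singletons.

### 2.2 The Major Order Theorems

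For $k=2$, the criterion $\alpha$MOT [14] accepts $(x,y)$ if, for some $\alpha\in[0,1]$,
$$\delta>\sum_{z\in C'}\max\bigl(0,\ \alpha a(z)+(1-\alpha)b(z)\bigr).$$
MOT is the case $\alpha=1/2$, as shown in [13]. A *blocking set* is a set $Z\subseteq C'$ with $a(Z)\ge\delta$ and $b(Z)\ge\delta$. The test of [7] accepts when none exists. A blocking set contradicts the displayed inequality, so this test is at least as strong as $\alpha$MOT.

In the iterated versions, one takes the transitive closure of the pairs solved so far. One then removes from $C'$ the set $L_y$ of its elements known to precede $y$ and the set $R_x$ of those known to follow $x$.

For $k=3$, identities proved in [13] allow us to define
$$P_{x,y,z}=\delta_{xz}+\delta_{zy}+Q_{x,y,z}+Q_{z,y,x},\qquad S_{y,x,z,t}=-Q_{z,y,t}-Q_{x,z,t}.$$
Then 3MOT accepts $(x,y)$ if $Q_{x,y,z}\ge0$ for all $z\in C'$ and
$$2\delta>\sum_{z\in C'}\max\Bigl(0,\,-P_{x,y,z}+\sum_{t\in C'\setminus\{z\}}\max(0,S_{y,x,z,t})\Bigr).\tag{2.1}$$
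This is also the first round of Iterated 3MOT. For all these methods, if the first round solves no pair, then no later round does.

### 2.3 Realization lemma

For pairs, the following lemma goes back to McGarvey [11] and Debord [3].

**Lemma 1.** *Let integers $w(S,u)$ be given for $u\in S\subseteq C$ with $|S|\in\{2,3\}$. In time polynomial in $n$ and $\sum|w(S,u)|$, one can construct a profile with $n_S(u)-n_S(v)=6(w(S,u)-w(S,v))$ for all such $S$ and all $u,v\in S$.*

*Proof.* Take a prime $q$ with $n\le q\le 2n$, and identify $C$ with a subset of the projective line over $\mathbb F_q$. Apply all elements of $\mathrm{PGL}_2(q)$ to one ranking of the line, and restrict the results to $C$. The group is 3-transitive, so these $O(n^3)$ votes have zero margins on all pairs and triples. After renaming the alternatives, this profile contains any prescribed vote.

Let the prescribed vote end with $v>u$, and exchange these two alternatives in it. This transfers one unit from $n_S(v)$ to $n_S(u)$ for $S=\{u,v\}$ and affects no other set. If the vote ends with $v>u>t$, the exchange makes this transfer exactly on $\{u,v\}$ and $\{u,v,t\}$. A profile of the first kind cancels the effect on $\{u,v\}$. So any single transfer on any single set can be realized.

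Increasing $w(S,u)$ by one corresponds to three transfers to $u$ if $|S|=2$, and to two transfers to $u$ from each other element if $|S|=3$. Opposite transfers decrease it. Concatenating the required profiles proves the lemma. ∎

### 2.4 Locally forced pairs

**Definition 2.** The *local margins* of $(x,y)$ are the margins on the sets $S$ with $|S|\le k$ that meet $\{x,y\}$. The pair is *locally forced* if it is valid in every election on $C$ with the same local margins. An unordered pair is locally forced if one of its two orders is.

A sound criterion whose only input is the local margins can accept only locally forced pairs. The number of votes is not part of this input.

An *extension* of a ranking $\rho$ of $C'$ is a ranking of $C$ that restricts to $\rho$. It is a *best extension* if it minimizes $d^k(\cdot,V)$ among the extensions of $\rho$. This notion depends only on the local margins, since the subsets of $C'$ contribute equally to all extensions.

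**Lemma 3.** *(a) For every ranking $\rho$ of $C'$, one can construct in polynomial time an election with the same local margins whose medians are exactly the best extensions of $\rho$.*

*(b) The pair $(x,y)$ is locally forced if and only if $x>y$ in every best extension of every ranking of $C'$.*

*Proof.* Apply Lemma 1 with $w(\{z,t\},z)=mn^3$ when $z$ precedes $t$ in $\rho$, and $w=0$ otherwise. Add the resulting profile to $V$. The local margins are unchanged. Each pair on which a ranking disagrees with $\rho$ now costs an extra $6mn^3$, which exceeds every value of $d^k(\cdot,V)$. This proves (a), and hence the forward implication in (b). Conversely, every median is a best extension of its own restriction to $C'$. ∎

## 3. The optimal Major Order Theorem for Kemeny's rule

In Sections 3 and 4 we take $k=2$.

### 3.1 Optimal MOT

**Definition 4.** For a partition $(L,Z,R)$ of $C'$ into possibly empty sets, let
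$$a^*=\min\bigl(a(Z),a(Z\cup R)\bigr),\qquad b^*=\min\bigl(b(Z),b(L\cup Z)\bigr).$$
The partition is an *obstruction* for $(x,y)$ if $\min(a^*,\,b^*,\,a^*+b^*)\ge\delta$.

**Theorem 5 (Optimal MOT).** *Let $x,y$ be distinct alternatives of an election.*

1. *If $(x,y)$ has no obstruction, then $x>y$ in every 2-wise median.*
2. *If it has an obstruction, then some election with the same local margins has a 2-wise median with $y>x$.*
3. *Given the margins, one can decide which case holds with $O(n^2m+nm^2)$ arithmetic operations, and with $O(n^2m)$ if $\delta\ge0$.*

The theorem does not assume that a majority prefers $x$ to $y$. Its proof uses four lemmas. Divide $C'$ into four types, and call a partition *reduced* if each alternative lies in a part allowed by the following table.

| Type | Signs | Allowed parts |
|---|---|---|
| $T_1$ | $a(z)\ge0,\ b(z)\ge0$ | $Z$ |
| $T_2$ | $a(z)<0\le b(z)$ | $L$ or $Z$ |
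| $T_3$ | $b(z)<0\le a(z)$ | $Z$ or $R$ |
| $T_4$ | $a(z)<0,\ b(z)<0$ | $L$ or $R$ |

**Lemma 6.** *If there is an obstruction, then there is a reduced one.*

*Proof.* Write $a=a(z)$ and $b=b(z)$. The contribution of $z$ to the vector
$$\bigl(b(Z),\,b(L\cup Z),\,a(Z),\,a(Z\cup R)\bigr)$$
is $(0,b,0,0)$ if $z\in L$, $(b,b,a,a)$ if $z\in Z$, and $(0,0,0,a)$ if $z\in R$. No coordinate decreases when we move an element of $T_1$ into $Z$, of $T_2$ from $R$ to $L$, of $T_3$ from $L$ to $R$, or of $T_4$ from $Z$ to $L$. ∎

Consider a ranking $\pi\colon L>y>Z>x>R$ with restriction $\rho\colon z_1>\dots>z_{n-2}$. Gap $i$ of $\rho$ is the position after its first $i$ elements. Thus $y$ is in gap $g=|L|$ and $x$ is in gap $h=|L|+|Z|$. Define $\varphi_x,\varphi_y$ on $\{0,\dots,n-2\}$ by
$$\varphi_x(h)=\varphi_y(g)=0,\qquad \varphi_x(i)-\varphi_x(i-1)=-b(z_i),\qquad \varphi_y(i)-\varphi_y(i-1)=a(z_i).$$
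If an extension $\pi'$ of $\rho$ has $x$ in gap $i$ and $y$ in gap $j$, summing over the reversed pairs gives
$$d^2(\pi',V)-d^2(\pi,V)=\varphi_x(i)+\varphi_y(j)-\delta\cdot\mathbf 1[x>y\text{ in }\pi'].\tag{3.1}$$
The extensions with $x>y$ correspond to the choices $i\le j$. Moreover,
$$b^*=\min(\varphi_x(0),\varphi_x(g)),\qquad a^*=\min(\varphi_y(h),\varphi_y(n-2)).$$

**Lemma 7.** *If $\pi$ is a best extension of $\rho$, then $(L,Z,R)$ is an obstruction.*

*Proof.* By (3.1), $\varphi_x(i)+\varphi_y(j)\ge\delta$ whenever $i\le j$. Taking $i\in\{0,g\}$ and $j=g$ gives $b^*\ge\delta$. Taking $i=h$ and $j\in\{h,n-2\}$ gives $a^*\ge\delta$. Taking $i\in\{0,g\}$ and $j\in\{h,n-2\}$ gives $a^*+b^*\ge\delta$. ∎

The next lemma is the key step. For suitable orders on the three parts, these few comparisons imply all the others.

**Lemma 8.** *If $(L,Z,R)$ is a reduced obstruction, then some ranking of $C'$ has a best extension with $y>x$.*

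*Proof.* Order the parts as follows:

- $L$: the elements of $T_4$, then those of $T_2$;
- $Z$: the elements of $T_3$, those of $T_1$ with $a(z)\ge b(z)$, the rest of $T_1$, then those of $T_2$;
- $R$: the elements of $T_3$, then those of $T_4$.

Call a sequence *unimodal* if it is first nondecreasing and then nonincreasing. Its minimum on any interval is attained at an endpoint. The signs of the increments show the following.

- On $[0,g]$, $\varphi_x$ is unimodal and $\varphi_y$ decreases. Hence $\varphi_x\ge b^*$ and $\varphi_y\ge0$ there.
- On $[h,n-2]$, $\varphi_y$ is unimodal and $\varphi_x$ increases. Hence $\varphi_y\ge a^*$ and $\varphi_x\ge0$ there.
- On $[g,h]$, each of $\varphi_x$, $\varphi_y$ and $\varphi_x+\varphi_y$ is unimodal.

In particular, $\varphi_x\ge\min(b^*,0)$ and $\varphi_y\ge\min(a^*,0)$ everywhere.

We claim that $\varphi_x(i)+\varphi_y(j)\ge\delta$ for all $i\le j$. If $i\le g$, the sum is at least $b^*+\min(a^*,0)\ge\delta$. If $j\ge h$, it is at least $a^*+\min(b^*,0)\ge\delta$. Otherwise $g<i\le j<h$, and $\varphi_x(i)\ge\min(\varphi_x(g),\varphi_x(j))$. We may therefore replace $i$ by $g$, a case already treated, or by $j$. In the latter case, unimodality of the sum gives
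$$\varphi_x(j)+\varphi_y(j)\ge\min(b(Z),a(Z))\ge\delta.$$

By the claim and (3.1), no extension with $x>y$ is better than $\pi$. So some best extension has $y>x$. ∎

**Lemma 9.** *The existence of an obstruction can be decided within the bounds of Theorem 5, even if we require $L\supseteq L_0$ and $R\supseteq R_0$ for given sets $L_0,R_0\subseteq C'$.*

*Proof.* First let $L_0=R_0=\varnothing$. A partition is an obstruction if and only if $b^*\ge\theta$ and $a^*\ge\theta'$ for one of the following choices:

- if $\delta\ge0$, the single choice $\theta=\theta'=\delta$;
- if $\delta<0$, an integer $\theta\in[\delta,0]$ and $\theta'=\delta-\theta$. (For the forward implication, take $\theta=\min(b^*,0)$.)

The usual knapsack recursion computes the following tables for $0\le p\le nm$ with $O(n^2m)$ operations:
$$\begin{aligned}
\kappa_2(p)&=\max\{b(Y):Y\subseteq T_2,\ -a(Y)\le p\},\\
\kappa_3(p)&=\max\{a(Y):Y\subseteq T_3,\ -b(Y)\le p\},\\
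\kappa_4(p)&=\max\{b(T_4\setminus Y):Y\subseteq T_4,\ -a(Y)\le p\}.
\end{aligned}$$
They equal $-\infty$ for $p<0$ and are constant for $p\ge nm$.

For a reduced partition, put $p=-a(Z\cap T_2)$ and $q=-b(Z\cap T_3)$. The required inequalities read
$$\begin{aligned}
b(T_1)+b(Z\cap T_2)-q&\ge\theta,& b(T_1\cup T_2)+b(L\cap T_4)-q&\ge\theta,\\
a(T_1)+a(Z\cap T_3)-p&\ge\theta',& a(T_1\cup T_3)+a(R\cap T_4)-p&\ge\theta'.
\end{aligned}$$
They remain sufficient when $p,q$ are only upper bounds for these two quantities. For fixed $p$, the largest $q$ compatible with the first, second and fourth inequalities is
$$q(p)=\min\Bigl(b(T_1)+\kappa_2(p),\ \ b(T_1\cup T_2)+\kappa_4\bigl(a(T_1\cup T_3)-p-\theta'\bigr)\Bigr)-\theta.$$
By Lemma 6, it remains to test whether $a(T_1)+\kappa_3(q(p))-p\ge\theta'$ for some $p\in[0,nm]$. This takes $O(nm)$ operations for each of the at most $m+1$ choices of $(\theta,\theta')$.

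For general $L_0,R_0$, the answer is negative if they intersect. Otherwise, remove their elements from the four types, and add $b(L_0)$ to the second left-hand side and $a(R_0)$ to the fourth. The proof of Lemma 6 applies to the remaining elements. ∎

*Proof of Theorem 5.* A median is a best extension of its restriction, so Lemma 7 gives (1). Lemmas 6, 8 and 3(a) give (2). Lemma 9 gives (3). ∎

One consequence can be checked in linear time. Unlike those of MOT, its summands can be negative.

**Corollary 10.** *If $2\delta_{xy}>\sum_{z\in C'}\max(\delta_{yz},\,\delta_{zx},\,\delta_{yz}+\delta_{zx})$, then $(x,y)$ has no obstruction and is valid.*

*Proof.* An obstruction satisfies $2\delta\le b(L\cup Z)+a(Z\cup R)$, which is at most the stated sum. ∎

### 3.2 Application to uniform data

**Proposition 11.** *Let the votes be independent and uniform, and let first $m\to\infty$ and then $n\to\infty$. The expected proportion of pairs accepted directly by MOT, $\alpha$MOT or the blocking set test tends to $0$. For Optimal MOT, this proportion has a positive lower limit and an upper limit of at most $1/2$.*

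*Proof.* By the central limit theorem, the margins $\sqrt{3/m}\,\delta_{uv}$ converge jointly in law to $s_u-s_v+\epsilon_{uv}$, where the $s_u$ and the $\epsilon_{uv}=-\epsilon_{vu}$ are independent standard Gaussians. Indeed, both families have variance $3$, covariance $1$ between $(u,v)$ and $(u,t)$, and covariance $0$ between disjoint pairs. The limit has a density. The existence of a blocking set, or of an obstruction, is a Boolean combination of nontrivial homogeneous linear inequalities. We may therefore work with the Gaussian margins.

Condition on $s_x,s_y,\epsilon_{xy}$. The vectors $(a(z),b(z))$ are then independent copies of a nondegenerate Gaussian with mean $(s_y,-s_x)$ and both variances $2$. By the law of large numbers, the following hold with probability tending to $1$.

- We have $a(T_1),b(T_1)>|\delta|$, so $T_1$ is a blocking set.
- If $s_x<0$, then also $b(C')>|\delta|$, so $(C'\setminus T_1,T_1,\varnothing)$ is an obstruction. Likewise, $(\varnothing,T_1,C'\setminus T_1)$ is one if $s_y>0$.
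- If $s_x>3$ and $s_y<-3$, then Corollary 10 applies. Indeed, each summand is at most $-3+|a(z)-s_y|+|b(z)+s_x|$, whose mean is at most $-3+2\sqrt2<0$.

So the probability that Optimal MOT accepts $(x,y)$ has a positive lower limit, and an upper limit of at most $\Pr(s_x>0>s_y)=1/4$. The expected proportion is twice this probability. ∎

## 4. Iterated Optimal MOT

**Theorem 12 (Iterated Optimal MOT).** *Start with no solved pair. In each round, solve every $(x,y)$ that has no obstruction with $L\supseteq L_y$ and $R\supseteq R_x$, and take the transitive closure. This procedure runs in polynomial time and solves only valid pairs. After each round, it has solved every pair that the iterated versions of MOT, $\alpha$MOT and the blocking set test have solved by that round.*

*Proof.* We use induction on the rounds. A median $L>y>Z>x>R$ respects the pairs already solved, so Lemma 7 yields an obstruction of the stated kind. This proves validity. The middle part of such an obstruction is a blocking set disjoint from $L_y\cup R_x$. By induction it is also available in the earlier methods, which proves the comparison. At most $\binom n2$ rounds add a pair, and Lemma 9 bounds the cost of each. ∎

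**Example 13.** Let $N\ge4$. The alternatives form the sets $X=\{x_1,\dots,x_N\}$, $Y=\{y_1,\dots,y_N\}$ and $W$, with $|W|=5$. Up to the factor $6$ of Lemma 1, set
$$\delta_{x_ix_j}=\delta_{y_iy_j}=1\ \ (i<j),\qquad \delta_{x_iy_i}=1,\qquad \delta_{y_jx_i}=1\ \ (i\ne j),$$
$$\delta_{x_iw}=\delta_{wy_i}=N-1\ \ (w\in W),$$
with zero margins inside $W$.

Every ordered pair has a blocking set. The empty set works if $\delta\le0$, and the remaining pairs are listed below.

| Pair | Blocking set |
|---|---|
| $(x_i,x_j)$, $i<j$ | $\{y_j\}$ |
| $(y_i,y_j)$, $i<j$ | $\{x_i\}$ |
| $(x_i,y_i)$ | $\{x_1\}$ if $i>1$, and $\{y_2\}$ if $i=1$ |
| $(y_j,x_i)$, $i\ne j$ | $W$ |
| $(x_i,w)$ | $Y\setminus\{y_i\}$ |
| $(w,y_i)$ | $X\setminus\{x_i\}$ |

Thus the three earlier methods solve no pair, even with iteration. The majority digraph is strongly connected, so the Extended Condorcet Criterion [15] gives nothing either.

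For $(x_i,y_j)$, the sum in Corollary 10 is at most $2(2N-2)-5(N-1)=1-N<-2$. The first round of Theorem 12 therefore solves all $N^2$ of these pairs, most of them against the majority.

In the second round, the pairs $(x_i,x_j)$ and $(x_i,w)$ require $Z\subseteq X\cup W$. For $(x_i,x_j)$ with $i<j$, each available $z$ has $a(z)+b(z)\le0$. For $(x_i,w)$, each has $a(z)\le0$. Since $\delta>0$, these pairs have no admissible obstruction. The pairs $(y_i,y_j)$ and $(w,y_j)$ are symmetric. Two rounds therefore give
$$x_1>\dots>x_N>W>y_1>\dots>y_N.$$
By the symmetry of $W$, these $120$ rankings are exactly the medians.

One may ask for an iteration step that is optimal in the sense of Theorem 5. Unless P = NP, no such step runs in polynomial time.

**Theorem 14.** *The following problem is coNP-hard. The input is an election, a pair $(x,y)$, and a set $L_0\subseteq C'$ that precedes $y$ in all its 2-wise medians. Decide whether $(x,y)$ is valid in every election that has the same local margins and in which $L_0$ precedes $y$ in all medians.*

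*Proof.* We use 3-Partition, as is standard for stock size problems [8]. Given positive integers $s_1,\dots,s_{3r}$ in unary with sum $rB$, it is NP-hard to decide whether they split into $r$ groups of sum $B$ [5].

Let $C'=\{z_1,\dots,z_{3r},w_0,\dots,w_r,e\}$ and $L_0=C'\setminus\{w_0\}$. Set $\delta=0$. Up to the factor $6$, let $(a,b)$ equal $(-2s_i,-2s_i)$ at $z_i$, $(2B,2B)$ at each $w_j$, and $(-1,0)$ at $e$. For $E\subseteq L_0$, put
$$\psi(E)=\sum_{z_i\in E}s_i-B\,|\{j:w_j\in E\}|.$$
Then $b(E)=-2\psi(E)$ and $a(E)=-2\psi(E)-\mathbf 1[e\in E]$.

Call an order of $L_0$ *admissible* if it ends with $e$ and $\psi\ge0$ on all its final segments. Append $w_0$ to obtain $\rho$, and apply (3.1) to $\pi\colon L_0>y>w_0>x$. The function $\varphi_y$ is positive at every gap other than that of $y$. Since $\delta=0$, every best extension of $\rho$ has $L_0>y$.

The order $w_1,\dots,w_r,z_1,\dots,z_{3r},e$ is admissible. Lemmas 1 and 3(a) turn it into a legitimate input in polynomial time.

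Suppose that groups $G_1,\dots,G_r$ of sum $B$ exist. The order $w_r,G_r,\dots,w_1,G_1,e$ is admissible and has $\psi\le B$ on its final segments. Hence $\varphi_x\ge0$, and $\pi$ is a best extension. By Lemma 3(a), the answer is negative.

Conversely, suppose that an election with these local margins has a median $L>y>Z>x>R$ with $L\supseteq L_0$. Moving $y$ or $x$ just before a final segment $E$ of $L$ cannot improve it. Thus $a(E)\le0$ and $b(E)+b(Z)\ge0$. As $a(C')=2B-1>0$, we have $L=L_0$, and so $b(Z)\le2B$. By integrality, $0\le\psi(E)\le B$ for every final segment. When $L$ is read backwards, each $w_j$ must therefore be met at $\psi=B$, and it resets $\psi$ to $0$. This gives $r$ groups of sum $B$. ∎

## 5. Lower bounds for 3-wise Major Order Theorems

From now on, $k=3$.

### 5.1 Statements

**Definition 15.** A *polyhedral criterion* on $C$ is a finite list of systems of homogeneous linear inequalities, strict or not, with rational coefficients. Their variables are the margins on all pairs and triples, together with auxiliary real variables. Each system is labelled by an ordered pair. The criterion accepts a pair if some system with that label is feasible when the margins of the election are substituted. Its *size* is the total number of inequalities.

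Replacing each maximum in (2.1) by a variable bounded below by both arguments shows that 3MOT is a polyhedral criterion of size $O(n^4)$.

**Theorem 16.** *There are constants $c>0$ and $r_0$ such that the following holds for all $r\ge r_0$ and $n\ge r+2$. For every sound polyhedral criterion of size at most $2^{cr}$ on $n$ alternatives, there is an election with $n^{O(1)}$ votes in which all but at most $\binom{r+1}2$ pairs are locally forced and the criterion accepts no pair.*

For criteria of polynomial size we may take $r=O(\log n)$, and for size $2^{o(n)}$ we may take $r=o(n)$. The conclusion also applies to Iterated 3MOT, since its first round is then empty.

**Theorem 17.** *Fix $\varepsilon>0$. It is NP-hard to distinguish elections with no valid pair from elections in which all but at most $n^\varepsilon$ pairs are locally forced. Hence, unless P = NP, a polynomial-time algorithm that outputs only valid pairs outputs nothing on elections of the second kind for infinitely many $n$. Deciding whether a given pair is locally forced is coNP-complete.*

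### 5.2 Elections associated with quadratic forms

Both proofs use one construction. Let $\mathcal B$ be the set of real $r\times r$ matrices with entries in $[-r^3,r^3]$. For $F\in\mathcal B$ and $\sigma\in\{\pm1\}^r$, put
$$f_F(\sigma)=\sigma^{T}F\sigma,\qquad \mu(F)=\min_\sigma f_F(\sigma).$$
Note that $|f_F|\le r^5$ and $f_F(-\sigma)=f_F(\sigma)$.

Let $C=X\cup D$, where $X=\{x_1,\dots,x_N\}$ and $D=\{d_0,\dots,d_r\}$. Given a ranking $\pi$ and $x\in X$, let $\xi_l=\mathbf 1[x>d_l]$ for $0\le l\le r$, and let $\sigma_l=2\xi_l-1$ for $l\ge1$. Define
$$q_F(\pi,x)=f_F(\sigma)+\xi_0\Bigl((2r^5+1)\sum_{l=1}^r(1-\xi_l)-f_F(1,\dots,1)\Bigr).$$
This quantity is $0$ if $x$ precedes all of $D$. It equals $f_F(\sigma)$ if $d_0>x$. In all other cases it is at least $1$.

Let $I(\pi)$ count the pairs $i<j$ for which either $x_j$ is first in $\{x_i,x_j,d_0\}$ or $d_0>x_i>x_j$. Set
$$\Gamma_F(\pi)=N\sum_{x\in X}q_F(\pi,x)+I(\pi).$$

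We check that this is a 3-wise cost. The function $q_F$ has degree at most two in the $\xi_l$, and $\xi_l\xi_{l'}$ indicates that $x$ is first in $\{x,d_l,d_{l'}\}$. With $S=\{x_i,x_j,d_0\}$, the term of $I$ indexed by $i<j$ equals
$$\mathbf 1[\mathrm{top}_S(\pi)=x_j]+\mathbf 1[x_i>x_j]-\mathbf 1[\mathrm{top}_S(\pi)=x_i].$$
Therefore
$$\Gamma_F(\pi)=\text{const}-\sum_{2\le|S|\le3}w_F(S,\mathrm{top}_S(\pi)),$$
where each $w_F(S,u)$ is an affine function of $F$ with integer coefficients. Let $M(F)$ be the vector of differences $w_F(S,u)-w_F(S,v)$.

For rational $F$, clear denominators and apply Lemma 1. We obtain an election $V_F$ whose margins are a positive multiple of $M(F)$ and whose medians are the minimizers of $\Gamma_F$. For integral $F$, the construction takes polynomial time and uses $n^{O(1)}$ votes.

**Lemma 18.** *Let $F\in\mathcal B$ be rational.*

*(a) If $\mu(F)\ge1$, then all pairs $(x_i,d_l)$, and all pairs $(x_i,x_j)$ with $i<j$, are locally forced in $V_F$.*

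*(b) If $\mu(F)=0$, then $V_F$ has no valid pair.*

*Proof.* (a) We use Lemma 3(b). Take a pair containing $x_i$ and a best extension of any ranking of the other alternatives. Suppose that $x_i$ does not precede all of $D$. Moving $x_i$ to the top lowers the first term of $\Gamma_F$ by at least $N$ and raises $I$ by at most $N-1$, a contradiction. This settles the pairs $(x_i,d_l)$.

For $(x_i,x_j)$ with $i<j$, the same argument puts both alternatives before $D$. Suppose that $x_j>x_i$, and exchange them. The first term of $\Gamma_F$ is unchanged. Only relative orders within the segment from $x_j$ to $x_i$ change. This segment precedes $D$, so $I$ counts ordinary inversions on it. Exchanging an inverted pair strictly lowers their number, again a contradiction.

(b) Here $\Gamma_F\ge0$. The rankings $x_1>\dots>x_N>D$, with $D$ in any order, have cost $0$. Choose $\sigma$ with $f_F(\sigma)=0$. The ranking
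$$d_0>\{d_l:\sigma_l=-1\}>x_N>\dots>x_1>\{d_l:\sigma_l=1\}$$
also has cost $0$, and so does the one built from $-\sigma$. Every pair occurs in both orders among these medians. ∎

### 5.3 Proofs of the lower bounds

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the factorization method of Yannakakis [16], with a shift of the matrix that Fiorini et al. [4] used for the correlation polytope. The bound we need is a special case of a theorem of Braun, Fiorini, Pokutta and Steurer.

**Theorem 19 ([2]).** *Let a nonnegative matrix have rows and columns indexed by the subsets $A,B$ of an $\ell$-element set. If its entries equal $2$ when $|A\cap B|=0$ and $1$ when $|A\cap B|=1$, then its nonnegative rank is $2^{\Omega(\ell)}$.*

*Proof of Theorem 16.* Let $N=n-r-1$, and let $e_1,\dots,e_r$ be the standard basis. For $A\subseteq\{1,\dots,r-1\}$, put
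$$v_A=(|A|-2)e_r-\sum_{l\in A}e_l,\qquad F_A=v_Av_A^T+4e_re_r^T.$$
Then $F_A\in\mathcal B$ is integral and $\mu(F_A)\ge4$. By Lemma 18(a), every pair not contained in $D$ is locally forced in $V_{F_A}$. For $B\subseteq\{1,\dots,r-1\}$, let $\sigma^B$ be the sign vector that is negative exactly on $B$. Then
$$\tfrac14 f_{F_A}(\sigma^B)=(|A\cap B|-1)^2+1.\tag{5.1}$$

Suppose that a sound criterion of size $s$ accepts some pair in every $V_{F_A}$. We show that $s\ge2^{\Omega(r)}$. Assign to each $A$ a system that is feasible for $V_{F_A}$.

Fix an assigned system, with $s_j$ inequalities. Soundness implies $s_j\ge1$. Substitute $M(F)$ for the margins and add the $2r^2$ inequalities defining $\mathcal B$. This gives a rational affine system $\Sigma$ in $F$ and the auxiliary variables $t$. By homogeneity, $\Sigma$ has a solution $(F_A,t_A)$ for each $A$ assigned to it.

We claim that every solution of $\Sigma$ has $\mu(F)>0$. Otherwise $\Sigma$ remains feasible after adding $f_F(\sigma)\le0$ for some $\sigma$. The enlarged system is rational, so it has a rational solution $(F',t')$. On the segment from $F_A$ to $F'$, let $F^*$ be the first point where $\mu$ vanishes. This point is rational, since $\mu$ is a minimum of finitely many rational linear functions. By convexity, $F^*$ extends to a solution of $\Sigma$. The criterion therefore accepts a pair in $V_{F^*}$, which contradicts Lemma 18(b).

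Now make all inequalities of $\Sigma$ non-strict, and write them as $g_i(F,t)\ge0$. Since $\Sigma$ is feasible, its solutions are dense in the resulting polyhedron. Thus $f_F(\sigma^B)\ge0$ on this polyhedron for every $B$. By the affine Farkas lemma, there are numbers $\lambda_i(B)\ge0$ such that, identically in $(F,t)$,
$$f_F(\sigma^B)=\lambda_0(B)+\sum_{i=1}^{s_j+2r^2}\lambda_i(B)\,g_i(F,t).$$
Evaluating at the points $(F_A,t_A)$ shows that the rows of the matrix (5.1) assigned to this system have nonnegative rank at most $s_j+2r^2+1$.

Summing over the systems, the whole matrix has nonnegative rank at most $s(2r^2+2)$. Theorem 19 with $\ell=r-1$ gives $s\ge2^{\Omega(r)}$, as required. ∎

*Proof of Theorem 17.* It is NP-hard to decide whether a 3-uniform hypergraph $H$ on $r$ vertices has a 2-colouring with no monochromatic edge [9]. The quadratic form
$$\sum_{\{i,j,l\}\in H}\bigl((\sigma_i+\sigma_j+\sigma_l)^2-\sigma_1^2\bigr)$$
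has an integral matrix $F\in\mathcal B$. At a sign vector, its value is $8$ times the number of monochromatic edges.

Build $V_F$ with $N=(r+1)^{\lceil2/\varepsilon\rceil}$. If $H$ is 2-colourable, then $\mu(F)=0$ and no pair is valid. Otherwise $\mu(F)\ge8$, and all but at most $\binom{r+1}2\le n^\varepsilon$ pairs are locally forced. This proves the first assertion. A sound algorithm that outputs a pair on all sufficiently large elections of the second kind would distinguish the two cases, which proves the second.

Finally, $(x_1,d_0)$ is locally forced exactly when $H$ is not 2-colourable, so the recognition problem is coNP-hard. It lies in coNP by Lemma 3(b), because a ranking of $C'$ has only $O(n^2)$ extensions. ∎

## 6. Concluding remarks

For Kemeny's rule, any sound criterion that accepts a pair missed by Theorem 5 must use further information. This may be the number of votes, as in the 3/4-majority rule [1], margins away from the pair, or pairs solved earlier. We do not know the best criterion that reads both the local margins and the number of votes.

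The 3-wise bounds are worst-case statements, so they do not conflict with the good performance on real data reported in [13]. Their elections use polynomially many votes. We leave open whether similar gaps occur with a fixed number of votes.
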